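# A short proof of strong convergence of an adaptive extragradient algorithm for split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suleiman et al. (J. Inequal. Appl. 2021:136, 2021) proved that a self-adaptive extragradient-CQ algorithm for the split equilibrium problem converges strongly to the solution nearest to a given anchor. We give a short, self-contained proof. It uses no case distinction, no Maingé-type lemma, no preliminary bound on the iterates, and no convexity of the solution set. The problem is assumed solvable. The bifunctions are pseudomonotone with respect to their solution sets, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. With the usual ranges for the proximal and anchoring parameters, and relaxation parameters in $(0,2]$, the only further condition is a positive lower bound on the adaptive step-size. The other conditions of the original theorem are not needed.

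**MSC:** 47H05; 47H09; 47J25; 65K10

**Keywords:** Split equilibrium problem; Extragradient algorithm; Self-adaptive step-size; Halpern iteration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, and let $f:C\times C\to\mathbb R$. The *equilibrium problem* asks for a point of

$$\mathrm{SOL}(f,C)=\{p\in C: f(p,y)\ge 0\ \text{ for all } y\in C\}.$$

For pseudomonotone $f$, a standard method is the extragradient algorithm of Tran et al. [16], which solves two strongly convex programs per iteration.

Now let $Q$ be a nonempty closed convex subset of a second real Hilbert space $H_2$, let $g:Q\times Q\to\mathbb R$, and let $A:H_1\to H_2$ be bounded and linear. The *split equilibrium problem* (SEP) of Moudafi [13] and He [8] asks for a point of

$$\Omega=\{p\in \mathrm{SOL}(f,C): Ap\in \mathrm{SOL}(g,Q)\}. \tag{1}$$

The case $f=0$, $g=0$ is the split feasibility problem of Censor and Elfving [5]. It can be solved by Byrne's CQ method [4], for which López et al. [11] studied step-sizes that do not involve $\|A\|$.

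In 2021, Suleiman et al. [15] combined extragradient steps, a self-adaptive CQ step and Halpern's anchoring [7]. Their main result [15, Theorem 3.3] gives strong convergence to the point of $\Omega$ nearest to the anchor. The proof quotes an extragradient estimate [1], the convexity of the solution sets, and lemmas of Maingé [12] and Xu [17]. It first bounds the iterates, and then distinguishes two cases according to whether the distance to the expected limit is eventually monotone.

The shortest alternative known to us passes through a general theorem on Halpern's iteration for strongly quasi-nonexpansive sequences, such as those of Aoyama et al. [2] or Khatibzadeh and Mohebbi [10, Theorem 2.3]. One must then still prove a descent estimate and a demiclosedness property for the algorithm. Moreover, the concise proof in [10] uses boundedness of the iterates, convexity of the target set, and a subsequence lemma of Saejung and Yotkaew [14], into which the case distinction has been moved.

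Can the theorem be proved directly, without this apparatus? We show that it can, by two observations.

- One extragradient inequality, with a free test point, gives both the descent estimate and the identification of weak limits.
- Adding the residual, divided by the anchoring parameter, to the squared distance from the anchor $u$ gives a penalized quantity $J_n$ with $\liminf J_n\ge \operatorname{dist}(u,\Omega)^2$. This bound holds along the whole sequence, and convergence follows by iterating a linear inequality.

The ingredients have precedents. The extragradient inequality is a form of the estimate in [1, 16]. Keeping its test point free, so that upper semicontinuity suffices, is a known technique; see [9] for a related algorithm. Expanding the Halpern step in squared distances, rather than inner products, is done in [10]. Moving a residual divided by the anchoring parameter into the error term is known from self-adaptive methods for split feasibility (see, e.g., [18]) and also appears in [6]. The last lines of our proof are the elementary argument behind Xu's lemma [17]. Our contribution is to combine these so that the auxiliary steps above disappear, and to remove several hypotheses of [15] in the process.

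## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. We use only the following textbook facts about Hilbert spaces [3]. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, the norm is weakly lower semicontinuous, and bounded linear operators are weakly continuous. The map $P_K$ is nonexpansive. If $\varphi:K\to\mathbb R$ is convex and lower semicontinuous, then $\varphi+\|\cdot-x\|^2$ has a unique minimizer on $K$. Finally,

$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2,\qquad s\in[0,1]. \tag{2}$$

**Assumption B** The set $\Omega$ is nonempty, and the following hold for $(f,C)$ and likewise for $(g,Q)$.

(B1) $f(y,p)\le0$ for all $y\in C$ and $p\in\mathrm{SOL}(f,C)$.

(B2) With constants $L_1,L_2>0$ common to $f$ and $g$,
$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,\qquad x,y,z\in C.$$

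(B3) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

(B4) $f(\cdot,y)$ is sequentially weakly upper semicontinuous for each $y\in C$.

Conditions (A1)–(A4) of [15] imply Assumption B. Indeed, (B1) is pseudomonotonicity with respect to the solution set, the Lipschitz-type condition, convexity and $\Omega\ne\emptyset$ are assumed there, and joint weak continuity gives both semicontinuity requirements.

By (B4), $\Omega$ is sequentially weakly closed. Hence every $u\in H_1$ has a nearest point in $\Omega$, namely any weak cluster point of a minimizing sequence.

We also need the standard three-point inequality.

**Lemma 2.1** *Let $\varphi$ be a convex real function on a convex set $K$, and let $y$ minimize $h=\varphi+\|\cdot-x\|^2$ over $K$. Then*

$$\varphi(y)+\|y-x\|^2+\|w-y\|^2\le\varphi(w)+\|w-x\|^2,\qquad w\in K.$$

*Proof* For $s\in(0,1)$, convexity and (2) give
$$h(y)\le h(sw+(1-s)y)\le sh(w)+(1-s)h(y)-s(1-s)\|w-y\|^2 .$$
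Subtract $(1-s)h(y)$, divide by $s$, and let $s\to0$. □

## 3 Main results

We recall the algorithm of [15], allowing also $\sigma_n=2$.

**Algorithm 3.1**

*Initialization:* Choose $x_1,u\in C$ and parameters $\delta_n\in(0,1)$, $\sigma_n\in(0,2]$, and $\rho_n,r_n\in[a,b]$, where

$$\delta_n\to0,\qquad \sum_{n=1}^\infty\delta_n=\infty,\qquad 0<a\le b<\frac1{2\max\{L_1,L_2\}}.$$

*Step 1:* Compute
$$y_n=\operatorname*{argmin}_{w\in C}\Big\{f(x_n,w)+\tfrac1{2\rho_n}\|w-x_n\|^2\Big\},\qquad z_n=\operatorname*{argmin}_{w\in C}\Big\{f(y_n,w)+\tfrac1{2\rho_n}\|w-x_n\|^2\Big\}.$$

*Step 2:* Put $\hat v_n=P_Q(Az_n)$.

*Step 3:* Compute
$$v_n=\operatorname*{argmin}_{w\in Q}\Big\{g(\hat v_n,w)+\tfrac1{2r_n}\|w-\hat v_n\|^2\Big\},\qquad u_n=\operatorname*{argmin}_{w\in Q}\Big\{g(v_n,w)+\tfrac1{2r_n}\|w-\hat v_n\|^2\Big\}.$$

*Step 4:* Put $G_n=A^*(Az_n-u_n)$. Let $\mu_n=\sigma_n\dfrac{\|Az_n-u_n\|^2}{2\|G_n\|^2}$ if $G_n\neq0$, and $\mu_n=0$ otherwise.

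*Step 5:* Put $\pi_n=P_C(z_n-\mu_nG_n)$ and $x_{n+1}=\delta_nu+(1-\delta_n)\pi_n$.

As printed in [15], the initialization also confines $\delta_n$ to a compact subinterval of $(0,1)$. This is incompatible with $\delta_n\to0$, and we read it as $\delta_n\in(0,1)$. The convergence theorem concerns the infinite sequence, so we omit the stopping test (see Section 4).

Set $\kappa=1-2b\max\{L_1,L_2\}\in(0,1)$ and

$$D_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2,\qquad E_n=\|Az_n-\hat v_n\|^2+\|\hat v_n-v_n\|^2+\|v_n-u_n\|^2 .$$

**Lemma 3.2** *Under* (B2) *and* (B3), *for every $n$,*

$$\|z_n-w\|^2+\kappa D_n\le\|x_n-w\|^2+2\rho_nf(y_n,w),\qquad w\in C, \tag{3}$$

$$\|u_n-w\|^2+\kappa E_n\le\|Az_n-w\|^2+2r_ng(v_n,w),\qquad w\in Q. \tag{4}$$

*Proof* Lemma 2.1, applied to the two programs in Step 1, gives

$$\begin{aligned}
2\rho_nf(x_n,y_n)+D_n&\le2\rho_nf(x_n,z_n)+\|z_n-x_n\|^2,\\
2\rho_nf(y_n,z_n)+\|z_n-x_n\|^2+\|z_n-w\|^2&\le2\rho_nf(y_n,w)+\|x_n-w\|^2 .
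\end{aligned}$$

By (B2), $2\rho_n[f(x_n,y_n)+f(y_n,z_n)-f(x_n,z_n)]\ge-(1-\kappa)D_n$. Adding the two displayed inequalities therefore gives (3).

For (4), take the analogue of (3) for Step 3 and add $\kappa\|Az_n-\hat v_n\|^2+\|\hat v_n-w\|^2\le\|Az_n-w\|^2$. The latter follows from Lemma 2.1 with $\varphi=0$, since $\kappa<1$. □

**Theorem 3.3** *Let Assumption B hold, and let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that*

(C) *there is $t>0$ such that $\mu_n\ge t$ whenever $G_n\ne0$.*

*Then $\Omega$ has a unique point $P_\Omega(u)$ nearest to $u$, and $x_n\to P_\Omega(u)$.*

*Proof* When $G_n=0$, the value of $\mu_n$ does not affect the iterates, so we reset it to $t$. Since $\sigma_n\le2$, we then have, for all $n$,

$$\mu_n\ge t,\qquad \mu_n\|G_n\|^2\le\|Az_n-u_n\|^2 . \tag{5}$$

Let $p$ be any point of $\Omega$ nearest to $u$, and put

$$d=\|u-p\|,\qquad R_n=D_n+\mu_nE_n,\qquad J_n=\|u-\pi_n\|^2+\kappa R_n/\delta_n .$$

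*The recursion.* By (5), (B1), and (4) with $w=Ap$,

$$2\langle G_n,z_n-p\rangle=\|Az_n-u_n\|^2+\|Az_n-Ap\|^2-\|u_n-Ap\|^2\ge\mu_n\|G_n\|^2+\kappa E_n . \tag{6}$$

Using (6), and then (B1) and (3) with $w=p$, we get

$$\|\pi_n-p\|^2\le\|z_n-p-\mu_nG_n\|^2\le\|z_n-p\|^2-\kappa\mu_nE_n\le\|x_n-p\|^2-\kappa R_n .$$

Hence, by (2),

$$\begin{aligned}
\|x_{n+1}-p\|^2&=\delta_nd^2+(1-\delta_n)\|\pi_n-p\|^2-\delta_n(1-\delta_n)\|u-\pi_n\|^2\\
&\le(1-\delta_n)\|x_n-p\|^2+\delta_n\big[d^2-(1-\delta_n)J_n\big].
\end{aligned} \tag{7}$$

*The bound $\liminf J_n\ge d^2$.* Suppose instead that $J_n\le c<d^2$ along a subsequence. All limits in this part are taken along it. Then $\|u-\pi_n\|^2\le c$, so we may assume that $\pi_n\rightharpoonup q\in C$, with $\|u-q\|^2\le c$. Also $R_n\le c\delta_n/\kappa\to0$. By (5), it follows that $D_n\to0$, $E_n\to0$, and

$$\|\pi_n-z_n\|^2\le\mu_n^2\|G_n\|^2\le\mu_n\|Az_n-u_n\|^2\le3\mu_nE_n\le 3R_n\to0 .$$

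Thus $x_n,y_n,z_n\rightharpoonup q$ and $Az_n,v_n,u_n\rightharpoonup Aq$. In particular, $Aq\in Q$. For $w\in C$, inequality (3) gives

$$2\rho_nf(y_n,w)\ge\|z_n-w\|^2-\|x_n-w\|^2\to0,$$

because $z_n-x_n\to0$ and both subsequences are bounded. Since $\rho_n\ge a$, (B4) yields $f(q,w)\ge0$. In the same way, (4) and $u_n-Az_n\to0$ yield $g(Aq,w)\ge0$ for all $w\in Q$. So $q\in\Omega$ and $\|u-q\|<d$, contrary to the choice of $p$.

*Convergence.* Let $\varepsilon>0$. By the bound just proved and $\delta_n\to0$, the bracket in (7) is at most $\varepsilon$ for all $n$ from some index $N$ on. For these $n$, (7) gives $\|x_{n+1}-p\|^2-\varepsilon\le(1-\delta_n)(\|x_n-p\|^2-\varepsilon)$, and so

$$\|x_{n+1}-p\|^2\le\varepsilon+\|x_N-p\|^2\prod_{k=N}^n(1-\delta_k).$$

The product tends to $0$ because $\sum\delta_k=\infty$. As $\varepsilon$ is arbitrary, $x_n\to p$. Since $p$ was any nearest point, the nearest point is unique. □

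*Remark 1*

(1) Theorem 3.3 contains [15, Theorem 3.3]. That result assumes (A1)–(A4), $\sigma_n\in(0,2)$, and the following conditions:

- (C1) $0<t_1\le\mu_n\le t_2$ whenever $G_n\ne0$;
- (C2) $\liminf(2-\sigma_n)>0$;
- (C3) $\langle G_n,z_n-p\rangle\ge\frac12\|Az_n-u_n\|^2$ for all $p\in\Omega$.

Of these three, we use only the lower bound in (C1).

(2) Condition (C3) holds automatically, by (B1), (4), and the equality in (6). Condition (C2) is unnecessary because the term $\kappa E_n$ in (6) already controls $\|Az_n-u_n\|^2$.

(3) If $G_n\ne0$, then $\mu_n\ge\sigma_n/(2\|A\|^2)$. Hence (C) holds whenever $\inf\sigma_n>0$. This covers the choice $\sigma_n=2-\frac1{n+1}$ in [15, Example 4.1], which does not satisfy (C2).

## 4 An example

The following example shows that condition (C) cannot simply be deleted.

*Example 4.1* Take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $A=I$, $f=0$ and $g=0$. Then Assumption B holds and $\Omega=\{0\}$. We have $z_n=x_n$ and $u_n=0$, so the algorithm reduces to

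$$x_{n+1}=\delta_nu+(1-\delta_n)\Big(1-\frac{\sigma_n}2\Big)x_n .$$

Choose $u=2$, $x_1=1$, $\delta_n=\frac1{n+2}$ and $\sigma_n=\frac2{n+1}$. Then $x_{n+1}=2\delta_n+(1-2\delta_n)x_n$, so $x_n=1\notin\Omega$ for all $n$. Here $\mu_n=\frac1{n+1}$, and (C) is the only hypothesis of Theorem 3.3 that fails.

If we take $\sigma_n=1$ for all $n$ instead, then (C1)–(C3) hold and $x_n\to0$, yet $x_2=x_1=1$. So the test $x_{n+1}=x_n$, proposed as a stopping criterion in [15], does not certify a solution.

## 5 Conclusion

We have derived the strong convergence theorem of Suleiman et al. from the three-point inequality, one recursion, and a weak compactness argument. Under Assumption B and the parameter ranges of Algorithm 3.1, a positive lower bound on the adaptive step-size is sufficient for convergence to $P_\Omega(u)$. This bound is automatic when the relaxation parameters stay away from zero.
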